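# On Exactly Unbiased Deterministic Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic resampling schemes for sequential Monte Carlo (SMC), such as variational resampling, discard some particles with certainty. This has been regarded as an unavoidable source of bias. We show that it is avoidable. For every $N$ that is a power of two, we construct a fixed map from $N$ weights to $N$ parent indices and $N$ resampled weights. Under this map, SMC estimates of the likelihood and of the unnormalised filter are exactly unbiased, at all times and in every model with positive potentials. The resampled weights are at most $2/N$ and sum to one in expectation. The usual variance bound for multinomial resampling holds with $N/2$ in place of $N$, so the filter error is $\mathrm{O}(N^{-1/2})$ uniformly in time under strong mixing. A second deterministic scheme keeps these guarantees and is also asymptotically efficient if the potentials are bounded and have almost-everywhere continuous conditional densities. That is, its asymptotic variance is no larger than that of any random scheme which is unbiased, returns equal weights, obeys a variance bound of multinomial type and sees only the unordered weights. Both schemes use the order of the particles and return unequal weights. We prove that unbiased deterministic resampling needs both features.

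## 1 INTRODUCTION

Sequential Monte Carlo (SMC) methods (Chopin and Papaspiliopoulos, 2020) alternate between moving a population of weighted particles and resampling it. Standard resampling schemes draw random numbers so that each particle passes on its own weight on average. As a result, the likelihood estimate is unbiased, which is what justifies particle Markov chain Monte Carlo (Andrieu et al., 2010).

Kviman et al. (2024) replaced these draws by an optimisation, called *variational resampling (VR)*. Finke et al. (2026) showed that VR is biased even for large $N$, because it removes the low-weight region of the state space. They also argued that truncation effects arise in every deterministic scheme. This leaves a basic question: must a deterministic scheme be biased, or less accurate than a random one? This work answers it.

**Sequential Monte Carlo.** Let $(X_t)_{t\ge1}$ be a Markov chain on a measurable space $\mathsf X$, with initial law $M_1$ and transition kernels $M_t$. Let $G_t\colon\mathsf X\to(0,\infty)$ be potential functions. Define

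$$\gamma_t(f):=\mathbb E\Big[f(X_t)\prod_{s=1}^tG_s(X_s)\Big],\qquad \mathcal Z_t:=\gamma_t(1),\qquad \pi_t:=\gamma_t/\mathcal Z_t,$$

and assume that $\mathcal Z_t<\infty$. In a state-space model, $\mathcal Z_t$ is the likelihood and $\pi_t$ is the filter. Potentials which depend on earlier states are covered by enlarging $\mathsf X$. We write $\eta_1:=M_1$ and $\eta_t:=\pi_{t-1}M_t$.

**Algorithm 1 (SMC).** Below, $W_t^n:=w_t^n/\sum_lw_t^l$.

1. Sample $X_1^n\sim M_1$ independently and set $w_1^n:=G_1(X_1^n)/N$, for $n\in[N]$.
2. For $t=2,3,\dots$,
   - (a) obtain parent indices $A^{1:N}$ and resampled weights $\widetilde W^{1:N}$ from $W_{t-1}^{1:N}$;
   - (b) sample $X_t^n\sim M_t(X_{t-1}^{A^n},\cdot\,)$ independently and set $w_t^n:=\widetilde W^nG_t(X_t^n)$, for $n\in[N]$.

The estimates are $\pi_t^N:=\sum_nW_t^n\delta_{X_t^n}$, $\mathcal Z_t^N:=\prod_{s\le t}\sum_nw_s^n$ and $\gamma_t^N:=\mathcal Z_t^N\pi_t^N$.

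**Deterministic resampling.** As in Finke et al. (2026), a scheme is *deterministic* if the output of Step 2a is a function of the current weight vector. Such a scheme has no access to the particle positions, to earlier iterations or to a seed. A scheme is *order-free* if permuting distinct weights merely permutes, in law, the offspring counts and the weights passed on. VR, multinomial resampling and residual resampling are order-free.

**Contributions.** Throughout Sections 2 and 3, $N\ge2$ is a power of two.

1. We introduce *dyadic resampling* (Algorithm 2). It is deterministic and keeps all resampled weights below $2/N$. In every model, it makes $\gamma_t^N$ exactly unbiased and satisfies the standard variance bound for $N/2$ particles (Theorem 1). Under strong mixing, it is stable uniformly in time (Corollary 1).
2. We introduce a deterministic refinement (Algorithm 3) with the same guarantees. For bounded potentials with atomless conditional laws, its asymptotic variance is at most an explicit value $V_\star$, which improves on multinomial and residual resampling (Theorem 2).
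3. Under an additional density assumption, we prove that $V_\star$ is a lower bound for all unbiased, order-free, equally weighted random schemes with a variance bound of multinomial type (Theorem 3).
4. We prove that an unbiased deterministic scheme cannot return equal weights. If it is order-free, it cannot discard any particle when the weights are distinct (Proposition 3).

**Related work.** Kitagawa (1996) proposed systematic resampling with a fixed offset. Gerber et al. (2019) proved consistency for such a scheme when the particles are first sorted by position. That approach needs the positions and is not unbiased. Webber (2019) studied the variance reduction from sorting particles along a chosen coordinate before random resampling; Algorithm 3 uses this idea with the weight as coordinate.

Splitting and merging of particles goes back at least to Huber and Kim (1996), tree-based resampling to Crisan and Lyons (2002), and unbiased resampling with unequal weights is used by Fearnhead and Clifford (2003). All of these schemes are random. Sherlock et al. (2026) use exchangeability to obtain unbiasedness under a stopping rule.

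Reading fair bits off the order of exchangeable variables is an idea of von Neumann (1951), developed by Elias (1972) and Peres (1992). Our difficulty is that the model may supply no new bits at all, for instance if its dynamics are deterministic. The main new ingredient is a resampling step which regenerates the symmetry that it consumes.

## 2 UNBIASED DETERMINISTIC RESAMPLING

### 2.1 Motivating example

Take two independent and identically distributed weighted particles. Keeping the first and doubling its weight is deterministic, and it is unbiased because either particle is equally likely to come first. Conversely, the two children of one parent are exchangeable. Thus, removing a particle uses up one fair coin, and duplicating a particle creates one.

Since the population size is constant, coins are created and used at the same rate. However, the coin created by a duplication cannot be observed while the two children have equal weights, and it may be needed elsewhere in the population. There is also no memory in which to store it. We therefore store the coins in the order of the particles.

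### 2.2 Tree exchangeability

Identify $[N]$ with the leaves of a complete binary tree. A *swap* exchanges the two subtrees below an internal node. The swaps generate a group $\mathfrak G$ of $2^{N-1}$ permutations of $[N]$. A uniform element of $\mathfrak G$ is obtained by swapping at each internal node independently with probability $1/2$. A random vector of length $N$ is *tree-exchangeable* if its law is invariant under $\mathfrak G$ (cf. Austin and Panchenko, 2014).

The *twin* of a deterministic scheme is the following random scheme. Draw $g$ uniformly from $\mathfrak G$, apply the deterministic scheme to $(W^{g(1)},\dots,W^{g(N)})$, and replace each resulting parent index $a$ by $g(a)$. The twin is used only in the analysis.

**Definition 1.** A deterministic scheme is *admissible* if, for every positive weight vector $W^{1:N}$, the output of its twin satisfies:

- **(A1)** $(A^m,\widetilde W^m)_{m\in[N]}$ is tree-exchangeable;
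- **(A2)** $\mathbb E[\sum_m\widetilde W^m\mathbb I\{A^m=n\}]=W^n$, for all $n\in[N]$;
- **(A3)** $0<\widetilde W^m\le2/N$, for all $m\in[N]$;
- **(A4)** $\operatorname{var}[\sum_m\widetilde W^my^{A^m}]\le\frac2N\sum_nW^n(y^n)^2$, for all $y\in\mathbb R^N$.

Condition (A1) ensures that the scheme never needs to be randomised. All proofs are in Appendix A.

**Proposition 1.** *Under (A1), and in every model, the sequence $(\gamma_t^N)_{t\ge1}$ has the same law whether Algorithm 1 uses the deterministic scheme or its twin.*

### 2.3 Dyadic resampling

A *block* has a *size* $S\in\{2^i\mid i\in\mathbb Z\}$ and is a list of $\max(S,1)$ *entries*. An entry $(n,u)$ consists of a parent index $n$ and a weight $u$. We use two operations, each of which produces a block of size $2S$.

- *Joining* takes an ordered pair of blocks of size $S$ and one bit. If the bit is 1, the pair is reversed. Then, if $S\ge1$, the two lists are concatenated. If $S<1$, the first list is kept and the second is discarded.
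- *Doubling* takes one block of size $S$. If $S\ge1$, each entry $(n,u)$ is replaced by two adjacent entries $(n,u/2)$. If $S<1$, the single entry $(n,u)$ is replaced by $(n,u/2)$.

In Algorithm 2, each node returns some blocks of distinct sizes, together with a list of bits which is shorter by one. The *total* of a node is the sum of the sizes of its blocks.

**Algorithm 2 (dyadic resampling).**

1. Let $S^n$ be the largest element of $\{2^i\mid i\in\mathbb Z\}$ not exceeding $NW^n$. Leaf $n$ returns no bits and one block of size $S^n$, all of whose entries are $(n,W^n/S^n)$.
2. At each internal node, from the bottom up:
   - (a) Call the child with the larger total *first* and the other *second*; in a tie, the left child is first. Set $c:=0$ if the left child is first and $c:=1$ otherwise.
   - (b) Form a list of bits from $c$, then the bits of the first child, then the bits of the second child.
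   - (c) Go through the sizes in increasing order. At each size there may be a block from the first child, a block from the second child and a *carry*. If at least two are present, join the earliest two in this order, using up the next bit in the list. The result is the carry at the next size.
   - (d) Return the remaining blocks and the unused bits.
3. Take the smallest block returned by the root as the running block. For each other block, in increasing order of size, double the running block until the sizes agree, then join the two using the next bit.
4. Double the running block until it has size $N$. Its entries are $(A^m,\widetilde W^m)_{m\in[N]}$.

Step 2c is binary addition. Each join removes one block and one bit, so the bits never run out. Since $\sum_nS^n\le N$, the block produced by Step 3 has size at most $N$. The cost is $\mathrm O(N\log N)$ operations.

As an example, let $W^{1:4}=(0.55,0.15,0.17,0.13)$. The sizes are $(2,\frac12,\frac12,\frac12)$, and the output is $A^{1:4}=(2,3,1,1)$ with $\widetilde W^{1:4}=(0.15,0.34,0.275,0.275)$. Particle 4 is discarded with certainty. Had it been listed before Particle 3, it would have survived with weight $0.26$. Note that the resampled weights sum to one only on average, and that they are not renormalised.

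**Proposition 2.** *Algorithm 2 is admissible.*

### 2.4 Bias and variance

Fix $t$ and a test function $f$. For $s\le t$, define

$$Q_{s,t}f(x):=\mathbb E\Big[f(X_t)\prod_{r=s}^tG_r(X_r)\,\Big|\,X_s=x\Big],\qquad h_s:=\frac{Q_{s,t}f}{\eta_s(Q_{s,t}1)}.$$

We use the conventions $\mathcal Z_0^N=\mathcal Z_0=1$ and $\pi_0^NM_1=M_1$.

**Theorem 1.** *Let $N$ be a power of two and let Algorithm 1 use an admissible deterministic scheme, such as Algorithm 2. Then, for every model, every $t$ and every $\gamma_t$-integrable $f$,*

$$\mathbb E[\gamma_t^N(f)]=\gamma_t(f),$$

*and*

$$\operatorname{var}\Big[\frac{\gamma_t^N(f)}{\mathcal Z_t}\Big]\le\frac2N\sum_{s=1}^t\mathbb E\Big[\Big(\frac{\mathcal Z_{s-1}^N}{\mathcal Z_{s-1}}\Big)^2\pi_{s-1}^NM_s(h_s^2)\Big].\tag{1}$$

Multinomial resampling satisfies (1) with $1/N$ in place of $2/N$. Theorem 1 allows discrete potentials, tied weights and deterministic dynamics. In the last case, the initial draw is the only randomness in the algorithm, yet it supports arbitrarily many unbiased resampling steps. In all cases, $\mathcal Z_t^N$ is a valid estimate for use in a pseudo-marginal algorithm.

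The standard stability results for SMC (Del Moral, 2004; Cérou et al., 2011) now carry over.

**Assumption 1.** *There is $\varepsilon>0$ such that $G_s(x)\ge\varepsilon G_s(x')$ and $M_{s+1}(x,\cdot\,)\ge\varepsilon M_{s+1}(x',\cdot\,)$, for all $s\ge1$ and $x,x'\in\mathsf X$.*

**Corollary 1.** *In the setting of Theorem 1 and under Assumption 1, for every $t$ and every bounded $f$ with $\operatorname{osc}(f):=\sup f-\inf f$,*

$$\mathbb E\Big[\Big(\frac{\mathcal Z_t^N}{\mathcal Z_t}\Big)^2\Big]\le\Big(1+\frac{2}{\varepsilon^4N}\Big)^t,\qquad \mathbb E\big[(\pi_t^N(f)-\pi_t(f))^2\big]\le\frac{8\operatorname{osc}(f)^2}{\varepsilon^6N}.$$

## 3 ASYMPTOTIC EFFICIENCY

### 3.1 Setup

We now remove the factor 2 for continuously distributed weights.

**Assumption 2.** *Each $G_s$ is bounded. The law of $G_1(X_1)$ has no atoms, and neither does the law of $G_s(X_s)$ given $X_{s-1}=x$, for any $s\ge2$ and any $x$.*

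Let $f$ be bounded. Write $\omega_s:=G_s/\eta_s(G_s)$ and $\psi_s:=M_{s+1}h_{s+1}$. Let $\{w\}$ denote the fractional part of $w$, and set $a(w):=\{w\}(1-\{w\})$. Asymptotic variances of SMC estimates take the form

$$V=\operatorname{var}_{\eta_1}[h_1]+\sum_{s=1}^{t-1}\Big(\pi_s\big(M_{s+1}(h_{s+1}^2)-\psi_s^2\big)+R_s\Big),\tag{2}$$

where $R_s$ is the cost of the $s$th resampling step. For multinomial and residual resampling (Chopin, 2004; Douc et al., 2005), these costs are

$$R_s^{\mathrm{mult}}=\min_{c\in\mathbb R}\eta_s\big(\omega_s(\psi_s-c)^2\big),\qquad R_s^{\mathrm{res}}=\min_{c\in\mathbb R}\eta_s\big(\{\omega_s\}(\psi_s-c)^2\big).$$

Let $V_\star$ be given by (2) with

$$R_s^\star:=\eta_s\big(a(\omega_s)\operatorname{var}_{\eta_s}[\psi_s\mid G_s]\big).$$

Since $a(w)\le\{w\}\le w$, we have $R_s^\star\le R_s^{\mathrm{res}}\le R_s^{\mathrm{mult}}$. Under Assumption 2, the first inequality is strict unless $\psi_s$ is $\eta_s$-almost surely constant.

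### 3.2 Grouped resampling

If the weights are distinct, all $N-1$ coins stored in the order can be read. We spend a vanishing fraction of them on rounding within groups of similar weight, and the rest on restoring tree exchangeability. The rounding uses affine maps over a finite field, as in Carter and Wegman (1979).

Let $q=2^\ell\ge128$, let $\mathbb F_q$ be the field with $q$ elements, and set $\lambda:=(3\ell+2)/q<1/4$.

**Algorithm 3 (grouped resampling).** If two weights are equal or $\max_nW^n>q^{-2}$, apply Algorithm 2. Otherwise:

1. For each internal node, record a bit saying whether the largest weight below it lies in its right subtree. List these $N-1$ bits by the depth of the node and then by that largest weight.
2. Sort the particles by weight and cut them into consecutive groups $B_1,\dots,B_{N/q}$ of $q$ particles. Set
$$k_j:=\Big\lceil(1-\lambda)qN\max_{n\in B_j}W^n\Big\rceil,\qquad p_j:=k_j/q,\qquad k:=\sum_jk_j.$$
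3. For each $j$, identify $B_j$, in sorted order, with a fixed enumeration of $\mathbb F_q$.
   - (a) Use $\ell$ bits to select $\beta\in\mathbb F_q$. Use $2\ell$ bits, read as an integer modulo $q-1$, to select $\alpha\in\mathbb F_q\setminus\{0\}$.
   - (b) Give particle $n\in B_j$ a number $\lfloor p_j\rfloor$ of copies, plus one more if $\alpha n+\beta$ is among the first $q\{p_j\}$ elements of $\mathbb F_q$. Each copy has weight $W^n/p_j$.
4. List the $k$ copies in the sorted order of their parents. Replace each of the first $N-k$ by two adjacent copies of half the weight.
5. Place the resulting list on the leaves. Use one new bit to decide on a swap at each internal node, except at the $N-k$ nodes directly above the pairs created in Step 4.

**Theorem 2.** *Algorithm 3 is admissible, so Theorem 1 and Corollary 1 apply to it. Suppose also that Assumption 2 holds, and that $N\to\infty$ along powers of two with $q\to\infty$ and $q^2/N\to0$. Then, for every fixed $t$ and bounded $f$,*

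$$\limsup_{N\to\infty}N\operatorname{var}\big[\gamma_t^N(f)/\mathcal Z_t\big]\le V_\star.$$

Taking $f=1$ gives the relative variance of the likelihood estimate. If $\pi_t(f)=0$, then $\gamma_t^N(f)/\mathcal Z_t$ is the filter error multiplied by $\mathcal Z_t^N/\mathcal Z_t$, which tends to 1 in probability. In that case, $V_\star$ also bounds the second moment of every limit law of $\sqrt N\pi_t^N(f)$.

### 3.3 A lower bound for random schemes

**Assumption 3.** *For $s\ge2$, the law of $G_s(X_s)$ given $X_{s-1}=x$ has a jointly measurable Lebesgue density $d_s(x,\cdot\,)$ which, for each $x$, is continuous almost everywhere.*

Assumptions 2 and 3 hold for almost every observation sequence in the four state-space models of Finke et al. (2026). In each of these, the potential is a bounded, smooth and piecewise strictly monotone function of one Gaussian coordinate.

**Theorem 3.** *Let Assumptions 2 and 3 hold. For each $N$, let Algorithm 1 use an order-free random scheme with $\widetilde W^m=1/N$. Suppose that its offspring counts $K^{1:N}$ have a law depending only on $W^{1:N}$ and satisfy, for some constant $c_0$,*

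$$\mathbb E[K^n]=NW^n,\qquad \operatorname{var}\Big[\sum_nK^ny^n\Big]\le c_0N\sum_nW^n(y^n)^2\quad\text{for all }y\in\mathbb R^N.\tag{3}$$

*Then, for every fixed $t$ and bounded $f$,*

$$\liminf_{N\to\infty}N\operatorname{var}\big[\gamma_t^N(f)/\mathcal Z_t\big]\ge V_\star.$$

Theorem 3 covers multinomial and residual resampling, and stratified resampling after a uniform shuffle. It does not cover schemes which use the particle positions. Nor does it cover unshuffled schemes, for which the order can carry information about the parents.

## 4 UNAVOIDABLE BIAS

Our schemes differ from VR in that they use the order of the particles and return unequal weights. Both differences are needed, even in a single step of sampling–importance resampling.

Let $N\ge2$ be arbitrary, let $X^1,\dots,X^N$ be independent draws from $\mu$, and let $W^n\propto G(X^n)$. Let a deterministic scheme return $N'$ particles. Write $\hat\pi:=\sum_nW^n\delta_{X^n}$ and $\tilde\pi:=\sum_m\widetilde W^m\delta_{X^{A^m}}$.

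**Proposition 3.** *Suppose that $\mathbb E[\tilde\pi(f)]=\mathbb E[\hat\pi(f)]$ for all $\mu$, $G>0$ and $f$ on all finite state spaces. Then:*

1. *the resampled weights cannot always equal $1/N'$;*
2. *if the scheme is order-free, then $\tilde\pi=\hat\pi$ whenever the weights are distinct, and hence $N'\ge N$.*

*The same holds if both sides of the hypothesis are weighted by the likelihood estimate $\frac1N\sum_nG(X^n)$.*

Thus, the conclusion of Finke et al. (2026) about truncation is correct for all order-free schemes, including weighted VR. It does not extend to deterministic schemes in general.

## 5 CONCLUSION

We have shown that resampling needs no random numbers of its own. When $N$ is a power of two, the order of the particles holds enough randomness for exactly unbiased resampling in every model with positive potentials, and the resampling step can maintain this supply indefinitely. Determinism then costs at most a factor 2 in the standard variance bound. Under Assumptions 2 and 3, it costs nothing asymptotically relative to the random schemes in Theorem 3.

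The guarantees require that the particles are not reordered between iterations. We do not know whether the factor 2 can be lowered for potentials with atoms. Our results are theoretical, and we make no claim about running times in practice.

## References

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society: Series B*, 72(3):269–342.

Austin, T. and Panchenko, D. (2014). A hierarchical version of the de Finetti and Aldous–Hoover representations. *Probability Theory and Related Fields*, 159:809–823.

Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154.

Cérou, F., Del Moral, P., and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47(3):629–649.

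Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Annals of Statistics*, 32(6):2385–2411.

Chopin, N. and Papaspiliopoulos, O. (2020). *An Introduction to Sequential Monte Carlo*. Springer.

Crisan, D. and Lyons, T. (2002). Minimal entropy approximations and optimal algorithms. *Monte Carlo Methods and Applications*, 8(4):343–355.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Douc, R., Cappé, O., and Moulines, E. (2005). Comparison of resampling schemes for particle filtering. In *Proceedings of the 4th International Symposium on Image and Signal Processing and Analysis*, pages 64–69.

Elias, P. (1972). The efficient construction of an unbiased random sequence. *Annals of Mathematical Statistics*, 43(3):865–870.

Fearnhead, P. and Clifford, P. (2003). On-line inference for hidden Markov models via particle filters. *Journal of the Royal Statistical Society: Series B*, 65(4):887–899.

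Finke, A., Kviman, O., Branchini, N., and Elvira, V. (2026). On the bias of variational resampling. In *International Conference on Artificial Intelligence and Statistics*. PMLR 300.

Gerber, M., Chopin, N., and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Annals of Statistics*, 47(4):2236–2260.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17(1):34–43.

Huber, G. A. and Kim, S. (1996). Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophysical Journal*, 70(1):97–110.

Kitagawa, G. (1996). Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *Journal of Computational and Graphical Statistics*, 5(1):1–25.

Kviman, O., Branchini, N., Elvira, V., and Lagergren, J. (2024). Variational resampling. In *International Conference on Artificial Intelligence and Statistics*, pages 3286–3294. PMLR.

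Peres, Y. (1992). Iterating von Neumann's procedure for extracting random bits. *Annals of Statistics*, 20(1):590–597.

Sherlock, C., Golightly, A., and Lee, A. (2026). Robust, partially alive particle Metropolis–Hastings via the Frankenfilter. arXiv:2601.23173.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38.

Webber, R. J. (2019). Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583.

# Supplementary Materials

## A PROOFS

### A.1 Proofs for Section 2

**Proof (of Proposition 1).** Let $H_t:=(\gamma_1^N,\dots,\gamma_t^N)$ and $P_t:=(X_t^n,W_t^n)_{n\in[N]}$. We show by induction that the law of $(H_t,P_t)$ is the same under both schemes, and that it is unchanged when $P_t$ is permuted by any element of $\mathfrak G$. For $t=1$, this holds because the particles are independent and identically distributed.

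Assume the claim at time $t$. Permuting $P_t$ by an independent uniform element of $\mathfrak G$ does not change the law of $(H_t,P_t)$. Applying the deterministic scheme after this permutation amounts to applying the twin. Hence the joint law of $H_t$ and $(X_t^{A^m},\widetilde W^m)_{m\in[N]}$ is the same under both schemes. By (A1), this law is invariant when the second component is permuted by $\mathfrak G$.

Step 2b of Algorithm 1 treats all positions identically and independently, so it preserves the invariance. Finally, $\gamma_{t+1}^N$ is a function of $\mathcal Z_t^N$ and a symmetric function of the new weighted particles. This proves the claim at time $t+1$. □

**Proof (of Proposition 2).** Fix $W^{1:N}$. We use the original particle labels throughout.

*Step 1: an idealised procedure.* Which blocks are joined at a node depends only on their sizes. It is unaffected by exchanging the two children: if two blocks of one size are present, they are joined, and if three are present, the two which are not the carry are joined. Define the *idealised procedure* to perform these same joins and doublings, but to order the two blocks in every join by a new independent fair coin.

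We claim that the following holds at every node when Algorithm 2 is applied after independent fair swaps. The returned blocks have the same joint law as in the idealised procedure, and the returned bits are independent, fair and independent of those blocks.

The claim is trivial at a leaf. Consider an internal node with children $v$ and $v'$ in the original tree. Let $e=0$ if $v$ is on the left after the swaps, and $e=1$ otherwise. The outputs of $v$ and $v'$ depend only on the swaps within their own subtrees. They are therefore independent of each other and of $e$. The totals of $v$ and $v'$ are not random, so there are two cases.

- *The totals differ.* Then the identity of the first child is not random, and $c$ equals $e$ or $1-e$. By induction, the list in Step 2b consists of independent fair bits which are independent of the children's blocks. Each join uses a new bit from this list, and the others are returned. The claim follows.
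- *The totals agree.* By uniqueness of binary expansions, both children return blocks of the same $r$ sizes, and $r-1$ bits each. There are exactly $r$ joins, each between a block of $v$ and a block of $v'$. The first child is $v$ if and only if $e=0$. The joins use $b_1:=c=0$ and the bits $b_2,\dots,b_r$ of the first child. The bits $b'_2,\dots,b'_r$ of the second child are returned. Join $j$ puts the block of $v$ first if and only if $e\oplus b_j=0$, where $\oplus$ is addition modulo 2. Given $e$ and the children's blocks, the $2r-2$ bits $b_{2:r},b'_{2:r}$ are independent and fair. Hence
$$e,\ e\oplus b_2,\dots,e\oplus b_r,\ b'_2,\dots,b'_r$$
are independent fair bits, independent of the children's blocks. The claim follows.

Step 3 of the algorithm uses the bits returned by the root, one for each join. So the twin has the same law as the idealised procedure, which we analyse from now on. In that procedure, blocks built from disjoint sets of particles are independent.

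*Step 2: (A1).* We show that every block of size $S\ge1$ is tree-exchangeable as a vector of length $S$. This is clear for the initial blocks and for blocks of size 1. It is preserved when two independent tree-exchangeable blocks are concatenated in a uniformly random order. It is also preserved by doubling, since the new swaps exchange identical entries.

*Step 3: (A2) and (A3).* Define the *mass* of a block of size $S$ as $\min(S,1)\sum u\,\delta_n$, where the sum runs over its entries $(n,u)$. The initial block of particle $n$ has mass $W^n\delta_n$. Doubling preserves mass, and concatenation adds masses. Joining two blocks of size $S<1$ with entries $(n,u)$ and $(n',u')$ gives conditional expected mass

$$2S\cdot\tfrac12(u\delta_n+u'\delta_{n'}),$$

which is again the sum of the two masses. This proves (A2). The initial entry weights satisfy $0<W^n/S^n<2/N$, and the operations only keep or halve them. This proves (A3).

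*Step 4: (A4).* Let $(n_i,u_i)$ be the entries of those blocks of size 1 which are created from smaller blocks. They are built from disjoint sets of particles, so they are independent. Once a block has size at least 1, later operations preserve its contribution to $\sum_m\widetilde W^my^{A^m}$. This sum therefore equals a constant plus $\sum_iu_iy^{n_i}$. Its variance is at most

$$\sum_i\mathbb E\big[u_i^2(y^{n_i})^2\big]\le\frac2N\mathbb E\Big[\sum_m\widetilde W^m(y^{A^m})^2\Big]=\frac2N\sum_nW^n(y^n)^2.\qquad\square$$

By Proposition 1, we may work with the twin in the proofs of Theorems 1 and 2 and Corollary 1. Let $\mathcal F_s$ be the history of Algorithm 1 up to time $s$. Define

$$\eta_s^N:=\sum_m\widetilde W^m\delta_{X_s^m},\qquad \mu_s:=\pi_{s-1}^NM_s,$$

where $\widetilde W^m$ are the resampled weights used at time $s$, and $\widetilde W^m:=1/N$ if $s=1$.

**Proof (of Theorem 1).** By (A2), $\mathbb E[\eta_s^N(\varphi)\mid\mathcal F_{s-1}]=\mu_s(\varphi)$. Conditioning on the output of resampling and then using (A2)–(A4) gives

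$$\operatorname{var}[\eta_s^N(\varphi)\mid\mathcal F_{s-1}]\le\frac2N\pi_{s-1}^N\big(M_s(\varphi^2)-(M_s\varphi)^2\big)+\frac2N\pi_{s-1}^N\big((M_s\varphi)^2\big)=\frac2N\mu_s(\varphi^2).\tag{4}$$

The mean identity and the final bound in (4) are immediate for $s=1$.

Set $L_0:=\pi_t(f)$ and $L_s:=(\mathcal Z_{s-1}^N/\mathcal Z_{s-1})\,\eta_s^N(h_s)$. For $s<t$, we have $h_s=\omega_s\psi_s$, with $\omega_s$ and $\psi_s$ as in Section 3.1. Therefore

$$L_s=\frac{\mathcal Z_s^N}{\mathcal Z_s}\pi_s^N(\psi_s)=\mathbb E[L_{s+1}\mid\mathcal F_s].$$

Also, $\mathbb E[L_1]=L_0$ and $L_t=\gamma_t^N(f)/\mathcal Z_t$. Integrability follows by applying these identities to $|f|$. Thus $(L_s)$ is a martingale, which proves unbiasedness. Summing the variances of its increments and applying (4) proves (1). □

**Proof (of Corollary 1).** By Assumption 1, any two values of $Q_{s,t}1$ have ratio at most $\varepsilon^{-2}$. So $h_s\le\varepsilon^{-2}$ when $f=1$. With $v_t:=\mathbb E[(\mathcal Z_t^N/\mathcal Z_t)^2]$, (1) gives

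$$v_t\le1+\frac{2}{\varepsilon^4N}\sum_{s=0}^{t-1}v_s.$$

The first bound follows by induction.

For the second bound, let $f_s:=Q_{s,t}f/Q_{s,t}1$. Then $f_t=f$, and $f_s$ is obtained from $f_{s+1}$ by applying the Markov kernel proportional to $M_{s+1}(x,\mathrm dy)\,Q_{s+1,t}1(y)$. This kernel at $x$ dominates $\varepsilon^2$ times the kernel at $x'$, for any $x,x'$. Hence $\operatorname{osc}(f_s)\le(1-\varepsilon^2)^{t-s}\operatorname{osc}(f)$.

Write $\Phi_s(\nu):=\nu(Q_{s,t}f)/\nu(Q_{s,t}1)$. Since $\Phi_s(\eta_s^N)=\Phi_{s+1}(\mu_{s+1})$,

$$\pi_t^N(f)-\pi_t(f)=\sum_{s=1}^t\big(\Phi_s(\eta_s^N)-\Phi_s(\mu_s)\big).$$

Let $\chi:=Q_{s,t}1/\mu_s(Q_{s,t}1)$ and $\varphi:=f_s-\Phi_s(\mu_s)$. Then $\mu_s(\chi)=1$, $\mu_s(\chi\varphi)=0$, $\mu_s(\chi^2)\le\varepsilon^{-2}$ and $|\varphi|\le\operatorname{osc}(f_s)$. The $s$th term of the sum equals

$$\frac{\eta_s^N(\chi\varphi)}{\eta_s^N(\chi)}=\eta_s^N(\chi\varphi)+\frac{\eta_s^N(\chi\varphi)}{\eta_s^N(\chi)}\big(1-\eta_s^N(\chi)\big).$$

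By (4), its $L^2$-norm is at most $2\operatorname{osc}(f_s)\,\varepsilon^{-1}\sqrt{2/N}$. Summing over $s$ gives the result. □

### A.2 Proofs for Section 3

We first record two consequences of the proof of Theorem 1, for bounded potentials and bounded $f$. They hold for the twin of an admissible scheme. They also hold for the schemes in Theorem 3, which satisfy (4) with another constant.

First, by (1) and induction on time, $\gamma_s^N(\varphi)\to\gamma_s(\varphi)$ in $L^2$ for bounded $\varphi$. Together with (4), this gives

$$\pi_s^N(\varphi)\to\pi_s(\varphi)\ \text{ and }\ \eta_s^N(\varphi)\to\eta_s(\varphi)\ \text{ in probability},\qquad (\mathcal Z_s^N/\mathcal Z_s)^2\to1\ \text{ in }L^1.\tag{5}$$

Second, the martingale decomposition gives the identity

$$N\operatorname{var}\Big[\frac{\gamma_t^N(f)}{\mathcal Z_t}\Big]=\operatorname{var}_{\eta_1}[h_1]+\sum_{s=1}^{t-1}\mathbb E\Big[\Big(\frac{\mathcal Z_s^N}{\mathcal Z_s}\Big)^2(U_s+D_s)\Big].\tag{6}$$

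Here, with $(A^m,\widetilde W^m)$ denoting the result of resampling $W_s^{1:N}$,

$$U_s:=N\,\mathbb E\Big[\sum_m(\widetilde W^m)^2\big(M_{s+1}(h_{s+1}^2)-\psi_s^2\big)(X_s^{A^m})\,\Big|\,\mathcal F_s\Big],$$

$$D_s:=N\operatorname{var}\Big[\sum_m\widetilde W^m\psi_s(X_s^{A^m})\,\Big|\,\mathcal F_s\Big].$$

By (4), $U_s+D_s$ is bounded by a constant.

**Proof (of Theorem 2).** The choice between the two branches of Algorithm 3 is invariant under permutations. By Proposition 2, it suffices to check admissibility when Steps 1–5 are used. In that case $N\ge q^2$, so $q$ divides $N$.

*Step 1: there are enough bits.* Write $w^n:=NW^n$. Because the groups are sorted, $q\max_{B_j}w^n\le\sum_{B_{j+1}}w^n$ for $j<N/q$. For the last group, $q\max_nw^n\le N/q$. Hence

$$\frac N2\le(1-\lambda)N\le k\le(1-\lambda)N+\frac{2N}q=N-\frac{3\ell N}q.$$

The lower bound makes Step 4 of the algorithm possible. Steps 3 and 5 use $3\ell N/q+k-1\le N-1$ bits.

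*Step 2: admissibility.* Under independent fair swaps, the bit recorded at a node is the swap indicator of that node or its complement. The order in which the bits are listed does not depend on the swaps. So the twin runs Steps 2–5 with independent fair bits.

The swaps omitted in Step 5 would exchange identical entries. Step 5 therefore has the same effect as a uniform element of $\mathfrak G$, which proves (A1).

Given $\alpha$, the element $\alpha n+\beta$ is uniform on $\mathbb F_q$. So particle $n\in B_j$ has $p_j$ copies on average, which proves (A2). Moreover, $p_j\ge(1-\lambda)w^n$ for $n\in B_j$, so that

$$\widetilde W^m\le\frac1{(1-\lambda)N}.\tag{7}$$

This proves (A3).

Suppose for a moment that $\alpha$ is uniform on $\mathbb F_q\setminus\{0\}$. For $n\ne n'$, the pair $(\alpha n+\beta,\alpha n'+\beta)$ is then uniform on pairs of distinct elements. The extra copies thus have the covariances of simple random sampling without replacement. For any numbers $z^n$, the sum of $z^n$ over the particles receiving an extra copy has variance

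$$\frac q{q-1}\,a(p_j)\min_{c\in\mathbb R}\sum_{n\in B_j}(z^n-c)^2.$$

In fact, each value of $\alpha$ has probability at most $(q+2)/q^2\le(1+1/q)/(q-1)$. The conditional mean of the sum does not depend on $\alpha$, so its true variance is larger by a factor of at most $1+1/q$. The groups are independent. With $\kappa:=(q+1)/(q-1)$, we obtain for any constants $c_j$:

$$N\operatorname{var}\Big[\sum_m\widetilde W^my^{A^m}\Big]\le\frac\kappa N\sum_ja(p_j)\sum_{n\in B_j}\Big(\frac{w^n}{p_j}y^n-c_j\Big)^2.\tag{8}$$

Take $c_j=0$ and use $a(p_j)\le p_j$. The right-hand side is then at most $\kappa(1-\lambda)^{-1}\sum_nW^n(y^n)^2$. Since $\kappa/(1-\lambda)<2$, this proves (A4).

*Step 3: the weights in the limit.* Let Assumption 2 hold. At each time, the weights are almost surely distinct. By (A3) and (5), $\max_nW_s^n=\mathrm O_{\mathbb P}(1/N)$. As $q^2/N\to0$, Steps 1–5 are used at all times before $t$ with probability tending to 1. We work on this event, and the limits below are in probability.

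Consider the resampled weights used at time $s$. Their sum tends to 1 by (5), and they satisfy (7) with $\lambda\to0$. Hence $\frac1N\sum_n|N\widetilde W^n-1|\to0$. Writing $w^n:=NW_s^n$, we deduce from (5) that

$$\frac1N\sum_n\varphi(X_s^n)\to\eta_s(\varphi)\ \text{ for bounded }\varphi,\qquad\frac1N\sum_n|w^n-\omega_s(X_s^n)|\to0.\tag{9}$$

Let $p^n:=p_j$ for $n\in B_j$. We have $p^n\ge(1-\lambda)w^n$ and $\sum_np^n=k\le N=\sum_nw^n$. Therefore

$$\frac1N\sum_n|p^n-w^n|\le2\lambda\to0.\tag{10}$$

*Step 4: the variance in the limit.* By (7), (A2) and (5),

$$U_s\le\pi_s\big(M_{s+1}(h_{s+1}^2)-\psi_s^2\big)+\mathrm o_{\mathbb P}(1).$$

For $D_s$, let $\phi$ be bounded and Lipschitz, and take $c_j=\phi(p_j)$ in (8). Consider

$$F(p,w,y):=a(p)\Big(\frac wpy-\phi(p)\Big)^2\quad\text{on}\quad\{p>0,\ 0\le w\le2p,\ |y|\le\|\psi_s\|_\infty\}.$$

This function is bounded. It is also uniformly continuous, because it is Lipschitz away from $p=0$ and is $\mathrm O(p)$ near $p=0$. By (8)–(10),

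$$D_s\le\eta_s\big(a(\omega_s)(\psi_s-\phi(\omega_s))^2\big)+\mathrm o_{\mathbb P}(1).$$

Bounded Lipschitz functions are dense in $L^2$ of the law of $\omega_s$. The infimum over $\phi$ of the first term on the right is therefore $R_s^\star$. Since $U_s+D_s$ is bounded, (5) and (6) complete the proof. □

**Proof (of Theorem 3).** Now $U_s=\pi_s^N(M_{s+1}(h_{s+1}^2)-\psi_s^2)$, which converges by (5). By (6), it remains to show that

$$\liminf_{N\to\infty}\mathbb E\big[(\mathcal Z_s^N/\mathcal Z_s)^2D_s\big]\ge R_s^\star.\tag{11}$$

Fix $s$ and write $\psi:=\psi_s$. Let $\xi^n$ be the parent of $X_s^n$, taken to be a constant if $s=1$. Let $\Gamma^n:=G_s(X_s^n)$ and $w^n:=NW_s^n$. Let $C$ be the covariance matrix of the offspring counts given the weights, and let $y^n:=\psi(X_s^n)$. Then $D_s=y^{\mathrm T}Cy/N$.

An integer-valued variable with mean $w$ has variance at least $a(w)$. Together with (3), this gives

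$$C_{nn}\ge a(w^n),\qquad z^{\mathrm T}Cz\le c_0\max_nw^n\,\|z\|^2\quad\text{for all }z\in\mathbb R^N.\tag{12}$$

By (5), $\max_nw^n$ is bounded by a constant with probability tending to 1.

Let $(\xi,X)\sim\pi_{s-1}(\mathrm d\xi)M_s(\xi,\mathrm dx)$, and write $\Gamma:=G_s(X)$ and $\omega:=\omega_s(X)$. By (3), (5) and conditional independence, averages of bounded functions of $(\xi^n,X_s^n)$ converge in probability to their expectations under this law. Let $\phi(\xi,\Gamma)$ and $\sigma^2(\xi,\Gamma)$ be the conditional mean and variance of $\psi(X)$ given $(\xi,\Gamma)$.

*Step 1: noise given the parents and potentials.* Given the past and all $(\xi^n,\Gamma^n)$, the $y^n$ are independent. The conditional mean of $D_s$ is thus

$$\frac1N\sum_nC_{nn}\sigma^2(\xi^n,\Gamma^n)+\frac1Nz^{\mathrm T}Cz,\qquad z^n:=\phi(\xi^n,\Gamma^n).\tag{13}$$

By (12), the first term is at least $\mathbb E[a(\omega)\sigma^2(\xi,\Gamma)]-\mathrm o_{\mathbb P}(1)$. If $s=1$, this expectation equals $R_1^\star$, and (11) follows from Fatou's lemma. Assume from now on that $s\ge2$.

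*Step 2: exchangeability within short intervals.* Cut $(0,\|G_s\|_\infty]$ into $2^i$ equal intervals, and let $I(\Gamma)$ be the interval containing $\Gamma$. Independently declare each particle *regular* with probability

$$\frac{\operatorname{ess\,inf}_{g\in I(\Gamma^n)}d_s(\xi^n,g)}{d_s(\xi^n,\Gamma^n)}.$$

Given the parents, the intervals and these marks, the potentials of the regular particles are independent and uniform on their intervals.

Mark $(\xi,X)$ in the same way and let $E_i$ be the event that it is regular. By Assumption 3, $\mathbb P(E_i)\to1$ as $i\to\infty$. Define $\phi_i:=\mathbb E[\phi\mid\xi,I(\Gamma)]\,\mathbb I_{E_i}$. By martingale convergence, $\phi_i\to\phi$ in $L^2$. Let $z_i\in\mathbb R^N$ collect the values of $\phi_i$ at the particles. By (12) and the Cauchy–Schwarz inequality,

$$\frac1N\big|z^{\mathrm T}Cz-z_i^{\mathrm T}Cz_i\big|\le\delta_i+\mathrm o_{\mathbb P}(1),\tag{14}$$

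for constants $\delta_i\to0$.

Let $\mathcal G$ be generated by the past, the parents, the intervals, the marks, the potentials of the irregular particles, and the *unordered* set of regular potentials in each interval. Then $\mathcal Z_s^N$ and $\max_nw^n$ are $\mathcal G$-measurable. Index the particles by the rank of their potential. Since the scheme is order-free, $C$ is also $\mathcal G$-measurable in this indexing.

Given $\mathcal G$, the values of $z_i$ at the $m_I$ regular particles in an interval $I$ appear in uniformly random order, independently across intervals. If $m_I\ge2$, their covariance matrix is $\tau_I^2(\mathrm{Id}-\mathbf 1\mathbf 1^{\mathrm T}/m_I)$, where $\tau_I^2$ is their sample variance. Set $\tau_I^2:=0$ otherwise. Using (12) and the fact that $C$ is positive semidefinite,

$$\mathbb E[z_i^{\mathrm T}Cz_i\mid\mathcal G]\ge\sum_I\tau_I^2\Big(\sum_{n\text{ regular},\ \Gamma^n\in I}a(w^n)-c_0\max_nw^n\Big).$$

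After division by $N$, the right-hand side converges in probability to

$$\Lambda_i:=\sum_I\operatorname{var}[\phi_i\mid\Gamma\in I,E_i]\;\mathbb E\big[a(\omega)\mathbb I\{\Gamma\in I\}\mathbb I_{E_i}\big],$$

where intervals with $\mathbb P(\Gamma\in I,E_i)=0$ are omitted.

*Step 3: passing to the limit.* As $i\to\infty$, we have $\mathbb P(E_i\mid I(\Gamma))\to1$ in probability. We also have $\mathbb E[\phi_i^r\mid I(\Gamma)]\to\mathbb E[\phi^r\mid\Gamma]$ in $L^1$, for $r=1,2$. Since all of these functions are bounded,

$$\Lambda_i\to\mathbb E\big[a(\omega)\operatorname{var}[\phi\mid\Gamma]\big].$$

Now take conditional expectations given $\mathcal G$ in (13) and (14). The error terms are bounded on the $\mathcal G$-measurable event that $\max_nw^n$ is below a fixed constant, so they remain $\mathrm o_{\mathbb P}(1)$. This gives

$$\mathbb E[D_s\mid\mathcal G]\ge\mathbb E[a(\omega)\sigma^2(\xi,\Gamma)]+\Lambda_i-\delta_i-\mathrm o_{\mathbb P}(1).$$

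Multiply by $(\mathcal Z_s^N/\mathcal Z_s)^2$, apply Fatou's lemma as $N\to\infty$, and then let $i\to\infty$. By the law of total variance, the resulting lower bound is

$$\mathbb E\big[a(\omega)\big(\sigma^2(\xi,\Gamma)+\operatorname{var}[\phi\mid\Gamma]\big)\big]=R_s^\star.$$

This proves (11). □

### A.3 Proof for Section 4

**Proof (of Proposition 3).** We use the symmetrisation argument of Halmos (1946). Fix a finite state space, $G$ and $f$. Let $b(x^{1:N})$ be the value of $\tilde\pi(f)-\hat\pi(f)$ when $X^{1:N}=x^{1:N}$. By hypothesis,

$$\sum_{x^{1:N}}b(x^{1:N})\prod_n\mu(x^n)=0$$

for every probability vector $\mu$. The left-hand side is a homogeneous polynomial in $\mu$, so all of its coefficients vanish. That is, $b$ sums to zero over the distinct orderings of any multiset of $N$ states. The likelihood estimate is positive and constant across these orderings, so including it leads to the same conclusion.

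For Part 1, take two states with potentials $g$ and $1$, where $g>0$ is irrational. Let $f$ be the indicator of the first state, and consider the multiset in which that state occurs once. If all resampled weights equal $1/N'$, the average of $\tilde\pi(f)$ over the $N$ orderings is rational. However, it must equal $g/(g+N-1)$, which is irrational.

For Part 2, take $N$ states whose potentials are the given distinct weights, and let $f$ be the indicator of any one of them. Consider the multiset containing each state once. For an order-free scheme, $b$ takes the same value on all of its orderings, so this value is zero. Hence every particle passes on exactly its own weight. In particular, every particle has at least one offspring. □
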